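# Optimal nonlinear predictors for high frequency splines based on counting sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax prediction error for splines with a spectral gap $(-\Omega,\Omega)$ and unknown, separated knots of bounded density. Let $\rho$ be the number of free parameters per unit time, and fix a horizon of at least a few knot spacings. The error is $\varepsilon^{\Omega/(\pi\rho)}$ if the whole past is observed with accuracy $\varepsilon$, and $(\cos\frac{\Omega}{2\rho})^{\rho L}$ if a window of length $L$ is observed exactly, up to powers of $\log(1/\varepsilon)$ and $L$ respectively. Both laws are cases of one formula in the window, the noise and the horizon. On the same classes, linear predictors given by finite measures cannot do better than a power of $1/\log(1/\varepsilon)$ or $1/L$. The upper bounds follow from an inequality valid for all bounded continuous signals with a spectral gap and a bounded rate of sign changes.

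## 1. Introduction

This paper concerns the accuracy with which a continuous time signal with a spectral gap can be forecast. If the Fourier transform of a bounded signal vanishes on $(-\Omega,\Omega)$, then its past determines its future. A forecaster, however, has only a record of finite length, measured with finite accuracy.

Linear predictors for such high frequency signals were constructed by Dokuchaev, first for integrals of future values [2] and then for the values themselves [1]. The predictors in [1] are combinations of iterated integrals of the past. They converge, but no rate or noise bound is given, and the consistency of fitting them to finitely many observations is left open. Related qualitative results for random measures can be found in [3].

In discrete time, sharp answers are classical. Suppose that the spectral density of a stationary sequence vanishes on $(-\alpha,\alpha)$ and is a positive constant on the rest of $[-\pi,\pi]$. With white noise of size $\varepsilon$, the Kolmogorov–Szegő formula gives an error of order $\varepsilon^{\alpha/\pi}$. With $n$ exact observations, Rosenblatt's theorem gives the order $(\cos\frac\alpha2)^n$; see [4, 5]. Both laws depend on the fraction of all frequencies occupied by the gap. In continuous time this fraction is zero.

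We show that both laws hold in continuous time for splines with unknown knots, provided that the predictor is nonlinear. The sampling rate is replaced by the number $\rho$ of free parameters per unit time, called the rate of innovation in [6]. The knots must be separated and have bounded density, but they need not be close to a lattice, and the gap may be arbitrarily narrow. We determine the minimax error jointly in the window $L$, the noise level $\varepsilon$ and the horizon, up to a power of $2+\min(\Omega L,\log\frac1\varepsilon)$. The lower bound requires a horizon of a few knot spacings. At a fixed horizon, linear predictors given by finite measures are exponentially worse.

The main tool does not involve splines. A nonzero bounded real signal with the gap $(-\Omega,\Omega)$ changes sign at an asymptotic rate of at least $\Omega/\pi$. This extension of the Sturm–Hurwitz theorem was conjectured by Logan [7], proved by Eremenko and Novikov [8], and refined in [9]. Quantitative results of other kinds concern positivity of Gaussian processes [10] and oscillation on an interval or a circle [11, 12]. We determine how fast a signal with a given larger rate of sign changes can grow after an interval on which it is small. We are not aware of an earlier result of this kind.

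Several ingredients are borrowed. Testing a signal against a low frequency function with the same signs is the classical proof of the Sturm–Hurwitz theorem. Our potential is modelled on the constrained equilibrium problems of Rakhmanov [13] and Dragnev and Saff [14], and discretizing a potential is a standard way to construct entire functions. The two-level signals in the lower bound use the idea of Logan's click modulation [15]. Prediction by an arbitrary consistent signal is standard in optimal recovery [16].

Section 2 gives the definitions and Section 3 the results. Section 4 treats finitely many samples. All proofs are in Section 5.

## 2. Problem setting and definitions

Let $\Omega>0$. Let $\mathcal H_\Omega$ be the set of bounded continuous $x:\mathbb R\to\mathbb R$ whose distributional Fourier transforms vanish on $(-\Omega,\Omega)$. It contains the class studied in [1].

We use two standard facts; see [17, 18]. First, if $x\in\mathcal H_\Omega$ and $g\in L_1(\mathbb R)$ is entire of exponential type at most $\Omega$, then
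$$\int_{\mathbb R}x(t)g(t)\,dt=0.\tag{1}$$
Second, if $x\in\mathcal H_\Omega$ and $x^{(m-1)}$ is Lipschitz, the Bohr–Favard inequality gives
$$\|x\|_\infty\le\tfrac\pi2\,\Omega^{-m}\|x^{(m)}\|_\infty.\tag{2}$$

For an interval $J$, the number of sign changes $V(x,J)$ is the supremum of those $n$ for which there are $t_0<\dots<t_n$ in $J$ with $x(t_{i-1})x(t_i)<0$ for all $i$.

Fix an integer $m\ge1$ and numbers $D>\Omega/\pi$, $A\ge2$ and $\tau\in(0,1/D)$. A *spline* is a $C^{m-1}$ function that is a polynomial of degree at most $m$ between the points of a locally finite set of knots.

**Definition 1.**

(i) The class $\mathcal S$ consists of the splines $x\in\mathcal H_\Omega$ such that $|x^{(m)}|\le1$, the knots are at least $\tau$ apart, and every bounded interval $J$ contains at most $D|J|+A$ knots. Its rate is $\rho=2D$.

(ii) The class $\mathcal B$ consists of those $x\in\mathcal S$ for which $x^{(m)}=\pm1$ off the knots. Its rate is $\rho=D$.

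The rates count a position and a jump for each knot in $\mathcal S$, and only a position in $\mathcal B$. For $D<\Omega/\pi$ there would be no nonzero signals, by [8].

Let $L\in(0,\infty]$ and $\varepsilon\in[0,1)$, with $(L,\varepsilon)\ne(\infty,0)$. We observe a continuous function $y$ with $|y-x|\le\varepsilon$ on the window $[-L,0]$, which means $(-\infty,0]$ if $L=\infty$. Put
$$R=2+\min\big(\Omega L,\ \log(1/\varepsilon)\big).$$

**Definition 2.** The minimax error for a class $\mathcal X$ and a horizon $T$ is
$$\mathcal E(\mathcal X;L,\varepsilon,T)=\inf_{\mathcal A}\ \sup_{x,y}\ \sup_{0\le t\le T}|x(t)-(\mathcal Ay)(t)|.$$
Here $\mathcal A$ ranges over all maps from observations to functions on $[0,T]$, $x$ ranges over $\mathcal X$, and $y$ ranges over the possible observations of $x$.

## 3. The main result

For $\rho>\Omega/\pi$, let $\alpha=\Omega/\rho$ and $c_{\max}=L(1-\cos\alpha)/4$. For finite $c\in(0,c_{\max}]$, set
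$$P(t)=t\Big(1+\frac tL\Big),\qquad q(t)=\cos\alpha-\frac c{P(t)},\qquad \gamma(t)=\operatorname{arcosh}\max(1,|q(t)|).$$
The quantity $N(c)=\rho\int_{-L/2}^\infty\gamma(t)\,dt$ is continuous and increasing in $c$, and comparable to $c$ (see Section 5.1). From now on, $c$ is the largest number in $(0,c_{\max}]$ with $N(c)\le\log(1/\varepsilon)$. Define
$$I_\rho(T)=\rho\int_T^\infty\gamma(t)\,dt.\tag{3}$$
Let $M>0$ be the solution of $q(M)=-1$. Then $I_\rho(T)>0$ exactly when $T<M$.

**Theorem 1.** *Let $\mathcal X$ be $\mathcal B$ or $\mathcal S$, and let $\rho$ be its rate.*

*(i) There is $C=C(\Omega,D,A,\tau,m)$ such that, for all $L$, $\varepsilon$ and $T\ge(m+3)/D$,*
$$R^{-C}e^{-I_\rho(T)}\le\mathcal E(\mathcal X;L,\varepsilon,T)\le R^{C}e^{-I_\rho(T)}.\tag{4}$$
*The upper bound holds for all $T\ge0$.*

*(ii) For every $T>0$ there is $C_T$, independent of $L$ and $\varepsilon$, such that for every finite signed measure $\mu$ on the window,*
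$$\sup_{x,y}\Big|x(T)-\int y\,d\mu\Big|\ge\frac1{C_T\,R^{m+1}}.$$

**Corollary 1.** *Fix $T\ge(m+3)/D$. If $L=\infty$ and $\varepsilon\to0$, then*
$$\log\mathcal E=\frac{\Omega}{\pi\rho}\log\varepsilon+O\Big(\log\log\frac1\varepsilon\Big),\qquad M=\frac1{\pi\rho}\tan\frac\Omega{2\rho}\,\log\frac1\varepsilon.$$
*If $\varepsilon=0$ and $L\to\infty$, then*
$$\log\mathcal E=\rho L\log\cos\frac\Omega{2\rho}+O(\log L),\qquad M=\frac L2\Big(\sec\frac\Omega{2\rho}-1\Big).$$

The number $M$ is the horizon of exponentially accurate prediction. If $T\le\lambda M$ with a fixed $\lambda<1$, the error is exponentially small in $R$. If $T\ge M$ and $R$ is large, it is at least $R^{-C}$.

### 3.1. A family of predictors

The upper bound in (4) is attained by every predictor of the following kind: choose any $\widehat x\in\mathcal X$ with $|\widehat x-y|\le\varepsilon$ on the window, and use its continuation as the forecast. The difference $x-\widehat x$ changes sign at a rate of at most $\rho$, so the next theorem applies to it.

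**Theorem 2.** *Let $\rho>\Omega/\pi$ and $A_0\ge0$. There are an integer $r$ and a constant $C$, depending only on $\Omega,\rho,A_0$, with the following property. Let $T\ge0$ and $z\in\mathcal H_\Omega$, with $|z|\le1$ on $\mathbb R$ and $|z|\le\varepsilon$ on $[-L,0]$. Assume one of the following:*

*(a) $V(z,J)\le\rho|J|+A_0$ for all bounded intervals $J$;*

*(b) $L=\infty$, and this bound holds for the bounded intervals $J\subset[0,\infty)$ that contain $T$.*

*Then, for every real $h\in C^r(\mathbb R)$ supported in $[-1,1]$,*
$$\Big|\int z(t)h(t-T)\,dt\Big|\le R^Ce^{-I_\rho(T)}\|h\|_{C^r}.\tag{5}$$

No differentiability of $z$ and no separation of its zeros are assumed. The pairs of signals that prove the lower bound in (4) show that the exponent in (5) is sharp.

### 3.2. Prediction with an unknown rate and irregular knots

For signals with $x^{(m)}=\pm1$, the fit can be made over a convex set, with no information about the knots. Only their mean density matters.

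**Corollary 2.** *Let $x\in\mathcal H_\Omega$ be a spline with $x^{(m)}=\pm1$ off the knots, and suppose that*
$$D_*=\limsup_{t\to\infty}t^{-1}\#\{\text{knots in }[0,t]\}<\infty.$$
*Let $L=\infty$. For each $\varepsilon$, choose any $\widehat x_\varepsilon\in\mathcal H_\Omega$ such that $\widehat x_\varepsilon^{(m-1)}$ is $1$-Lipschitz and $|\widehat x_\varepsilon-y|\le\varepsilon$ on the window. Then, for every $\theta<\Omega/(\pi D_*)$ and every smooth compactly supported $h$,*
$$\int(x-\widehat x_\varepsilon)h\,dt=O(\varepsilon^\theta)\qquad\text{as }\varepsilon\to0.$$

By the ergodic theorem, this applies to almost every path of a stationary process of this form whose knots have finite intensity.

## 4. On implementation of the predictors

Continuous observation is not needed. Samples at a fixed rate are enough.

**Corollary 3.** *Let $\mathcal X$ and $\rho$ be as in Theorem 1, let $L<\infty$, and put $\ell=\tau/(3m+3)$. Suppose that $x,\widehat x\in\mathcal X$ both match the same data, within $\varepsilon$, at the points of $\ell\mathbb Z\cap[-L-2\tau,0]$. Then, for all $T\ge0$,*
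$$\sup_{[0,T]}|x-\widehat x|\le R^Ce^{-I_\rho(T)}.$$

Thus, at a fixed horizon, accuracy $\eta$ is reached with $O(\log\frac1\eta)$ samples, each known to $O(\log\frac1\eta)$ binary digits. For these classes, this gives consistent prediction by fitting finitely many observations, which is the aim of [1, Section 4]. The fitted model differs from the one proposed there. We make no claim about the computational cost of the fit.

## 5. Proofs

The letter $C$ denotes positive constants that depend only on the fixed parameters. They do not depend on $L$, $\varepsilon$ or the signal, nor on $T$ except in Section 5.5. Since $R\ge2$, constant factors can be absorbed in $R^C$. We write $\zeta=t+iv$. For $L=\infty$, intervals adjacent to $-L$ are omitted, and $[-L+b,-b]$ means $(-\infty,-b]$.

### 5.1. A potential and its discretization

Define $b\in(0,L/2]$ by $q(-b)=1$. On $[-L/2,\infty)$, the function $\gamma$ vanishes outside $(-b,M)$. If $L=\infty$, integration over the level sets of $\gamma$ gives
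$$\int_0^M\gamma\,dt=\int_0^\infty\frac{c\,du}{\cosh u+\cos\alpha}=\frac{c\alpha}{\sin\alpha},\qquad
\int_{-b}^0\gamma\,dt=\frac{c(\pi-\alpha)}{\sin\alpha}.\tag{6}$$
For finite $L$ we have $M\le P(M)\le CL$, so $1/2\le P(t)/t\le C$ on $[-b,M]$. Comparison with (6) shows that $N(c)$, $I_\rho(0)$, $b$ and $M$ are comparable to $c$. For the chosen $c$, they are therefore comparable to $R-2$.

If $q(\zeta)$ is real and $|q(\zeta)|\ge1$, then $P(\zeta)$ is real and at least $-L/4$, which forces $\zeta$ to be real. Hence the principal branch
$$k(\zeta)=\rho\arccos q(\zeta)$$
is analytic for $v>0$. It satisfies $0<\operatorname{Re}k<\pi\rho$ and tends to $\Omega$ at infinity. It is unbounded only near $0$ and $-L$, where its growth is logarithmic. So it has a primitive $K$ that is continuous for $v\ge0$, and we take $K(M)=0$. Put
$$U(\zeta)=U(\bar\zeta)=\operatorname{Im}K(\zeta),\qquad\varphi(t)=\pi^{-1}\operatorname{Re}K(t).$$

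**Lemma 1.**

*(i) We have $U(t)=I_\rho(t)$ for $t\ge-L/2$, and $U(-L-t)=U(t)$ if $L<\infty$. In particular, $0\le U\le N(c)$ on $\mathbb R$, $U=N(c)$ on $[-L+b,-b]$, and $U=0$ on $\mathbb R\setminus(-L-M,M)$.*

*(ii) We have $0\le\varphi'\le\rho$. Moreover, $\varphi'=\rho$ on $(0,M)$ and $(-L-M,-L)$; $\varphi'=0$ on $(-b,0)$ and $(-L,-L+b)$; and $1/C\le\varphi'\le\rho-1/C$ for $t\ge CR$.*

*(iii) We have $U(\zeta)\ge U(t)$ and $U(\zeta)=\Omega|v|+o(|\zeta|)$. If $|\zeta-\zeta'|\le1$, then $|U(\zeta)-U(\zeta')|\le C\log R$.*

*Proof.* On the real line, $|\operatorname{Im}k|=\rho\gamma$. For $v>0$, the sign of $\operatorname{Im}k$ is opposite to that of $\operatorname{Im}q=cv(1+2t/L)/|P|^2$. This gives (i).

On the real line, $\operatorname{Re}k=\pi\rho$ where $q\le-1$, and $\operatorname{Re}k=0$ where $q\ge1$. For $t\ge2c/(1+\cos\alpha)$ we have $(\cos\alpha-1)/2\le q\le\cos\alpha$. This gives (ii).

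For (iii), use $\partial_vU=\operatorname{Re}k$ for $v>0$, the limit of $k$ at infinity, and the bound $\gamma(t)\le\log\big(2+4c/\operatorname{dist}(t,\{0,-L\})\big)$. ∎

*Proof of Corollary 1, given Theorem 1.* By Lemma 1, $I_\rho(T)=I_\rho(0)+O(\log R)$ for fixed $T$. The case $L=\infty$ follows from (6). If $\varepsilon=0$, then $c=c_{\max}$, and integration over level sets gives
$$\int_0^M\gamma\,dt=\frac L2\int_0^\infty\bigg(\frac{\cosh(u/2)}{\sqrt{\sinh^2(u/2)+\cos^2(\alpha/2)}}-1\bigg)du=-L\log\cos\frac\alpha2.$$
The values of $M$ follow from $P(M)=c/(1+\cos\alpha)$. ∎

**Lemma 2.** *Let $n:\mathbb R\to\mathbb Z$ be nondecreasing, with $|n-\varphi|\le B$. There is a real entire function $g$ whose zeros are exactly the jumps of $n$, with multiplicities equal to their heights, and whose sign between zeros is $(-1)^n$. It satisfies*
$$|g(\zeta)|\le(2+|\zeta|)^{C_1}e^{U(\zeta)},\qquad C_1=C_1(\rho,B).$$
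*At distance at least $\eta>0$ from its zeros, $|g(\zeta)|\ge(2+|\zeta|)^{-C(\rho,B,\eta)}e^{U(\zeta)}$.*

*The same holds with $\varphi$ and $U$ replaced by $\rho t-\varphi$ and $\pi\rho|v|-U$.*

*Proof.* Put $\Delta=n-\varphi$. For $v>0$, let $g=e^E$, where
$$E(\zeta)=-iK(\zeta)+\int_{\mathbb R}\Delta(s)\Big(\frac1{\zeta-s}+\frac s{1+s^2}\Big)ds.$$
The function $\operatorname{Im}E$ is locally bounded and tends to $-\pi n(t)$ at each continuity point of $n$. Suppose that $n$ has a jump of height $a\ge0$ at $\lambda$. Then $E-a\log(\zeta-\lambda)$ has bounded imaginary part near $\lambda$, with the constant boundary value $-\pi n(\lambda+)$. By reflection, $g$ is real entire and has the stated zeros and signs.

The real part of the integral is $\log|g|-U$. Remove from it the term
$$\int_{t-1}^{t+1}\Delta(s)\operatorname{Re}\frac1{\zeta-s}\,ds.\tag{7}$$
The remainder is at most $CB\log(2+|\zeta|)$ in absolute value. Indeed, for $|s|\le2|\zeta|+2$ the two fractions can be estimated separately, and for larger $|s|$ their sum is $O((1+|\zeta|)/s^2)$.

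Let $w(s)=\log\big(|\zeta-s|/\sqrt{1+v^2}\big)$. On $[t-1,t+1]$ we have $\log|t-s|\le w(s)\le0$, and $w$ vanishes at the endpoints. Integration by parts turns (7) into $\int w\,dn-\int w\,d\varphi$. The second integral has absolute value at most $2\rho$. The first is nonpositive. It is also bounded below at distance $\eta$ from the zeros, since the interval contains at most $2\rho+2B$ zeros. This proves both bounds for $v>0$, and they extend by continuity and symmetry.

For the last statement, replace $K$ by $\pi\rho\zeta-K$. ∎

### 5.2. Proof of Theorem 2

The claim is trivial if $T\ge M$ or if $R$ is bounded by a constant. We assume that $T<M$ and that $R$ is large, and first treat case (a). Put
$$Y=[-L-M,-L]\cup[0,M+3].$$
By Lemma 1(i) and the choice of $c$,
$$|z|e^U\le1\quad\text{on }\mathbb R\setminus Y.\tag{8}$$

*Step 1. A band-limited function with the signs of $z$.* In each component of $Y$, take a longest sequence of points at which $z$ alternates in sign. Between each two consecutive points choose a zero that separates the two signs; this is possible by maximality. We obtain a finite set $Z$ that cuts each component into intervals on which $z$ is alternately nonnegative and nonpositive. For an interval $J$ inside one component, $\#(Z\cap J)\le V(z,J)+2$.

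Let $\nu$ be the counting function of $Z$. After adding a constant and at most one unit jump between the components, we have $(-1)^\nu z\ge0$ on $Y$. By (a) and Lemma 1(ii),
$$\nu(t)-\nu(s)\le\varphi(t)-\varphi(s)+C,\qquad s\le t.\tag{9}$$
Define
$$n(t)=\nu(t)+2\Big\lfloor\tfrac12\sup_{s\le t}\big(\varphi(s)-\nu(s)\big)\Big\rfloor.$$
This function is nondecreasing and has the parity of $\nu$. By (9), $|n-\varphi|\le C$. Lemmas 2 and 1(iii) give an entire function $g$ of type at most $\Omega$ with $zg\ge0$ on $Y$.

*Step 2. Removal of a bounded number of zeros.* Let $\Pi$ be the monic polynomial whose roots are the zeros of $g$ in $[T-2,T+2]$, with multiplicities. Its degree is at most a constant $r$. Fix an integer $d\ge C_1+r+2$. By Lemma 1(ii), $g$ has $d$ zeros in $(M+3,CR]$. Let $Q$ be the product of the corresponding $d$ factors $\lambda-\zeta$, and put $G=g/(Q\Pi)$. Then $G$ is entire, and $zG\Pi\ge0$ on $Y$. We claim that
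$$|G(t)|(1+|t-T|)^r\le\frac{R^Ce^{U(t)}}{1+t^2}\qquad(t\in\mathbb R\setminus Y),\tag{10}$$
$$|G(\zeta)|\ge R^{-C}e^{U(T)}\qquad(|\zeta-T|\le3/2).\tag{11}$$

Every real point is the centre of a circle, of radius in $(3/2,2)$, that stays at distance at least $1/C$ from the zeros of $g$. On this circle, $|\zeta-\lambda|\ge(2+|\zeta|)/(CR)$ for each root $\lambda$ of $Q\Pi$. Lemma 2, Lemma 1(iii) and the maximum principle give (10).

On the circle centred at $T$ we have $|g|\ge R^{-C}e^{U(T)}$ and $|Q\Pi|\le R^C$. Since $G$ has no zeros inside this circle, the maximum principle for $1/G$ gives (11).

*Step 3. Use of the gap.* Let $p$ be a polynomial with $|p(t)|\le(1+|t-T|)^r$. Then $Gp$ is integrable and has type at most $\Omega$. By (1), (8) and (10),
$$\Big|\int_YzGp\,dt\Big|=\Big|\int_{\mathbb R\setminus Y}zGp\,dt\Big|\le R^C.\tag{12}$$
Taking for $p$ a constant multiple of $\Pi$, we obtain
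$$\int_Y|zG\Pi|\,dt\le R^C.\tag{13}$$

Let $f(t)=h(t-T)/G(t)$ on $[T-1,T+1]$, and $f=0$ elsewhere. By (11) and the Cauchy estimates, $\|f\|_{C^r}\le R^Ce^{-U(T)}\|h\|_{C^r}$. Let $p$ be the Hermite interpolant of $f$ at the roots of $\Pi$, with $p=0$ if there are none. Newton's formula gives, for all real $t$,
$$|p(t)|\le C\|f\|_{C^r}(1+|t-T|)^r,\qquad|f(t)-p(t)|\le\|f\|_{C^r}|\Pi(t)|.$$
Therefore, by (12) and (13),
$$\Big|\int_Yz(t)h(t-T)\,dt\Big|\le\Big|\int_YzGp\,dt\Big|+\int_Y|zG(f-p)|\,dt\le R^C\|f\|_{C^r}.$$
The rest of $[T-1,T+1]$ lies in the window, where $|z|\le\varepsilon\le e^{-U(T)}$. This proves (5) in case (a).

*Step 4. Case (b).* Now $Y=[0,M+3]$. Label the points of $Z$ to the right of $T+3$ as $t_1<t_2<\dots$, and those to the left of $T-3$ as $t_{-1}>t_{-2}>\dots$. At most $C$ points of $Z$ remain. Replace each $t_i$ by the point $s_i$ on the same side of $T$ with
$$|s_i-T|=\min\big(|t_i-T|,\ 3+|i|/\rho\big).$$
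By (b), $|i|\le\rho|t_i-T|+A_0+2$, so $|s_i-T-i/\rho|\le C$. Hence the modified set satisfies (9). Construct $G$ and $\Pi$ for it, and multiply $G$ by
$$\Lambda(\zeta)=\prod_i\frac{1-(\zeta-T)/(t_i-T)}{1-(\zeta-T)/(s_i-T)}.$$
This returns the zeros to their original places. So $G\Lambda$ is entire of the same type, and $zG\Lambda\Pi$ has constant sign on $Y$.

On $\mathbb R\setminus Y$, every factor of $\Lambda$ lies in $[0,1]$. For $|\zeta-T|\le2$,
$$\big|\log|\Lambda(\zeta)|\big|\le C\sum_i|s_i-T|^{-1}\le C\log R.$$
Thus $G\Lambda$ satisfies (10) and (11), and Step 3 applies. ∎

### 5.3. The upper bounds

In this section and the next, we rescale time so that $D=1$. This does not change $R$ or the exponent (3), and it changes amplitudes only by the fixed factor $D^m$. Such a factor in the noise level is harmless: the upper bound below allows differences of size $C\varepsilon$ on the window, and the lower bound produces differences of size $\varepsilon/C$ for any fixed $C$.

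**Lemma 3.** *Let $z$ be the difference of two splines, each with $\tau$-separated knots. For every $t$ there is a closed interval $J\subset[t-\tau,t+\tau]$ of length $\tau/3$, with no knot of either spline in its interior, such that $|z(t)|\le C\max_J|z|$.*

*Proof.* This is clear unless $t\in[u,u']$, where $u<u'$ are consecutive knots with $u'-u<\tau/3$. These knots belong to different splines, so $[u-\tau/3,u]$ and $[u',u'+\tau/3]$ have no interior knots.

Let $p$ be the polynomial equal to $z$ on the first of these intervals. On $[u,u']$ we have $z(s)=p(s)+a(s-u)^m$ for some $a$. By continuity, $|a|(u'-u)^m\le|z(u')|+|p(u')|$. The claim follows from the equivalence of norms on polynomials of degree at most $m$. ∎

*Proof of the upper bound in Theorem 1(i).* Let $x,\widehat x\in\mathcal X$ differ by at most $C\varepsilon$ on the window. By (2), there is a constant $C_0$ such that $z=(x-\widehat x)/C_0$ satisfies $|z|\le1$ on $\mathbb R$ and $|z|\le\varepsilon$ on the window.

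For $\mathcal X=\mathcal S$, the step function $z^{(m)}$ has at most $2|J|+2A$ jumps in an interval $J$. For $\mathcal X=\mathcal B$ we have $z^{(m)}x^{(m)}\ge0$ almost everywhere, so $z^{(m)}$ has at most $|J|+A$ sign changes there. In both cases, Rolle's theorem gives $V(z,J)\le\rho|J|+2A+m$.

Let $t\in[0,T]$, and take $J$ from Lemma 3. On $J$ the function $z$ is a polynomial of degree at most $m$. Hence $\max_J|z|$ is bounded by a constant times its largest integral against $m+1$ smooth functions supported in $J$, which are fixed up to translation. Since $J\subset[t-1,t+1]$, Theorem 2 gives
$$|z(t)|\le R^Ce^{-I_\rho(t)}\le R^Ce^{-I_\rho(T)}.\qquad∎$$

*Proof of Corollary 3.* A closed interval of length $\tau/3$ contains $m+1$ consecutive points of $\ell\mathbb Z$. By Lemma 3 and polynomial interpolation, $|x-\widehat x|\le C\varepsilon$ on $[-L-\tau,-\tau]$. Apply the preceding proof after a shift by $\tau$, and use $I_\rho(T+\tau)\ge I_\rho(T)-C\log R$. ∎

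*Proof of Corollary 2.* The theorem of [8] quoted in the introduction, applied to $x^{(m)}$, gives $D_*\ge\Omega/\pi$. Choose $\rho>D_*$ with $\theta<\Omega/(\pi\rho)$.

As above, $z=(x-\widehat x_\varepsilon)/C_0$ satisfies $z^{(m)}x^{(m)}\ge0$. So for each fixed $T$, condition (b) of Theorem 2 holds with $A_0$ independent of $\varepsilon$. Split $h$ into a function supported in the window and finitely many functions supported in intervals $[T-1,T+1]$ with $T\ge0$. Then apply (5), (6) and Lemma 1(iii). ∎

### 5.4. The lower bound in Theorem 1(i)

Here $\Omega<\pi$ and $\rho\in\{1,2\}$. We may assume that $R$ exceeds any given constant. The remaining cases follow because increasing $L$ or decreasing $\varepsilon$ cannot increase $\mathcal E$. We construct two signals in $\mathcal X$ that admit the same observation and differ on $[0,T]$ by at least $R^{-C}e^{-U(T)}$.

*Step 1. A band-limited perturbation.* Let $\Gamma$ be the set of integers in $[-b-2,0]\cup[-L-1,-L+b+2]$. Put
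$$\widetilde\varphi(t)=\rho t-\varphi(t),\qquad n(t)=\rho\big\lfloor\widetilde\varphi(\lfloor t\rfloor)/\rho\big\rfloor.$$
The jumps of $n$ occur at integers and have height $\rho$. By Lemma 1(ii), there are none in $[1,M]$, and there is one at all but boundedly many points of $\Gamma$. Add the missing jumps on $\Gamma$, and apply the last statement of Lemma 2.

As in Section 5.2, divide out a sufficiently large fixed number of zeros in $(M,CR]$, and multiply by $R^{-C}$. We obtain a real entire function $F$ of type at most $\pi\rho-\Omega$, with zeros of order $\rho$ on $\Gamma$, such that
$$|F(\zeta)|\le(2+|\zeta|)^{-2m-3}e^{\pi\rho|v|-U(t)},\qquad|F(j)|\ge R^{-C}e^{-U(j)}\quad(j\in\mathbb Z\cap[1,M]).\tag{14}$$

Let $\Sigma$ be the sphere of real polynomials of degree at most $m+1$ whose coefficient vectors have Euclidean norm one. For $p\in\Sigma$, put $\Phi=\Phi_p=\delta pF$. The small number $\delta>0$ will be chosen in Step 3, and the constants before that choice do not depend on it. We have
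$$|\Phi(\zeta)|\le C\delta(2+|\zeta|)^{-m-2}e^{\pi\rho|v|-U(t)},\qquad|\Phi(\zeta)|\le C\delta e^{(\pi\rho-\Omega)|v|}.\tag{15}$$
The second bound follows from $\|\Phi\|_{L_1}\le C\delta$ and the Paley–Wiener theorem.

*Step 2. Moving the knots while keeping the gap.* We construct functions $W_p$, analytic for $v>0$, with the following properties.

1. We have $|W_p|\le Ce^{-\Omega v}\log(2+1/v)$. The function $W_p$ continues analytically across $\mathbb R$, except at points $t_j(p)$, $j\in\mathbb Z$, with $|t_j(p)-j|\le C\delta$.
2. On $\mathbb R$, $\operatorname{Im}W_p$ is a step function bounded by $1$, and it equals $\pm1$ if $\rho=1$. Its jump $a_j(p)$ at $t_j(p)$ satisfies $|a_j(p)|\ge1/C$.
3. We have $|t_j(p)-t_j(-p)|\ge|\Phi_p(j)|/C$. For $j\in\Gamma$, $t_j(p)=j$ and $a_j(p)$ does not depend on $p$.
4. For $t\in\mathbb Z+\frac12$ and $v\ge0$, the value $W_p(\zeta)$ is continuous in $p$, and
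$$|W_p(\zeta)-W_{-p}(\zeta)|\le C\delta(2+v)^{-m-1}e^{-U(t)}.$$

*The case $\rho=1$.* With $\widehat\Phi(\omega)=\int e^{-i\omega t}\Phi(t)\,dt$, put
$$\psi(\zeta)=\frac i\pi\int_0^{\pi-\Omega}\widehat\Phi(\omega)e^{i\omega\zeta}\,d\omega.$$
Then $\operatorname{Im}\psi=\Phi$ on $\mathbb R$, and $|\psi|+|\psi'|\le C\delta$ for $v\ge-1$. Define
$$\Theta=e^{i\pi\zeta}\Big(1-\frac{2i\Phi}{1+\psi}\Big),\qquad W_p=\frac2\pi\log\frac{1+\Theta}{1-\Theta}.$$
On $\mathbb R$ we have $\Theta=e^{i\vartheta}$, where $\vartheta(t)=\pi t-2\arg(1+\psi(t))$ and $\vartheta'=\pi+O(\delta)$. By (15), $e^{-i\Omega\zeta}\Theta$ is bounded for $v\ge0$. Its boundary values have modulus one, so $|\Theta|\le e^{-\Omega v}$.

On $\mathbb R$ we also have $\operatorname{Im}W_p=\operatorname{sign}\sin\vartheta$. Properties 1 and 2 follow, with $\vartheta(t_j)=\pi j$ and $a_j=2(-1)^j$. The displacement $t_j-j$ has the sign of $\Phi(j)$ and comparable size, which gives property 3.

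For half-integer $t$, the number $e^{i\pi\zeta}$ lies on the segment $[-i,i]$. The function $\log\frac{1+w}{1-w}$ is Lipschitz near this segment, so (15) gives property 4.

*The case $\rho=2$.* Put
$$\sigma(\zeta)=\sum_{j\in\mathbb Z}\Phi(j)\frac{\sin\pi(\zeta-j)}{\pi(\zeta-j)},\qquad f=\frac{\Phi-\sigma}{\sin\pi\zeta}.$$
Then $|\sigma|\le C\delta e^{\pi|v|}$. The function $f$ is entire, and $|f|\le C\delta$ on the discs $|\zeta-j|\le1/4$ by the maximum principle. Define
$$H=\frac{1+f}{\sin\pi\zeta-\sigma}=\frac1{\sin\pi\zeta}+\frac{\Phi}{(\sin\pi\zeta-\sigma)\sin\pi\zeta}.\tag{16}$$

Outside the discs, both $|\sin\pi\zeta|$ and $|\sin\pi\zeta-\sigma|$ are at least $e^{\pi|v|}/C$. Hence $|H|\le Ce^{-\Omega|v|}$ there. By Rouché's theorem, $\sin\pi\zeta-\sigma$ has exactly one zero $t_j$ in each disc, and this zero is real by symmetry.

On $[j-\frac14,j+\frac14]$, the derivative of $\sin\pi t-\sigma$ has sign $(-1)^j$ and modulus between $2$ and $4$. So $t_j-j$ has the sign of $(-1)^j\Phi(j)$ and comparable size, and the residue of $H$ at $t_j$ has modulus between $1/C$ and $C$. For $j\in\Gamma$ we have $t_j=j$, and the last term in (16) is regular there because $\Phi$ has a double zero.

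Let $W_p(\zeta)=\kappa\int_{\zeta+i\infty}^\zeta H(w)\,dw$, with a constant $\kappa>0$. Since $|H|\le C/v$ in the upper halves of the discs, property 1 holds. Since $H$ is real on $\mathbb R$, $\operatorname{Im}W_p$ is constant between the poles, with jumps $-\pi\kappa\operatorname{Res}_{t_j}H$. Its modulus at half-integers is at most $C\kappa$, and we fix $\kappa$ so that this is at most $1$. Properties 2 and 3 follow. Property 4 follows by integrating the last term of (16) and using (15).

*Step 3. Agreement on the window.* Let
$$X_p(\zeta)=\int_{\zeta+i\infty}^\zeta\frac{(\zeta-w)^{m-1}}{(m-1)!}W_p(w)\,dw,\qquad x_p=\operatorname{Im}X_p\big|_{\mathbb R}.$$
By property 1, the derivatives of $X_p$ of orders $0,\dots,m-1$ are continuous for $v\ge0$ and are $O(e^{-\Omega v})$. Thus $e^{-i\Omega\zeta}X_p$ is bounded and analytic in the upper half-plane. So the spectrum of $X_p|_{\mathbb R}$ lies in $[\Omega,\infty)$, and $x_p\in\mathcal H_\Omega$.

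Also, $x_p^{(m)}=\operatorname{Im}W_p$. For small $\delta$, the knots $t_j(p)$ meet the conditions of Definition 1. Hence $x_p\in\mathcal X$.

Put $z=x_p-x_{-p}$. By property 3, the knots indexed by $\Gamma$ cancel in $z$. There are two cases.

If $c=c_{\max}$, then $b=L/2$, and $z$ is a single polynomial on the whole window. The map $p\mapsto(z^{(i)}(-1/2))_{i=0}^m$ is continuous and odd from the $(m+1)$-dimensional sphere $\Sigma$ to $\mathbb R^{m+1}$. By the Borsuk–Ulam theorem it vanishes at some $p$. For this $p$, we have $z=0$ on the window.

If $c<c_{\max}$, then $e^{-N(c)}=\varepsilon$, and we take any $p$. By property 4 and Lemma 1,
$$|z^{(i)}(t)|\le\delta R^C\varepsilon,\qquad0\le i\le m,$$
at all half-integers $t$ within distance $3$ of $[-L+b,-b]$. For small $\delta$, every interval between consecutive knots of length at least $\tau/3$ contains a half-integer. Lemma 3 therefore gives $|z|\le\delta R^C\varepsilon$ on $[-L+b,-b]$. On each of $[-b-1,0]$ and $[-L,-L+b+1]$, the function $z$ is a single polynomial. Since $b\le CR$, Taylor's formula extends the bound to these intervals.

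We now take $\delta=R^{-C_2}$ with a sufficiently large constant $C_2$. In both cases, $x_p$ and $x_{-p}$ then admit the same observation.

*Step 4. Disagreement in the future.* Consider the last $m+2$ integers in $[1,\min(T,M)-1]$. They exist because $T\ge m+3$ and $R$ is large. By Lagrange interpolation, one of them satisfies $|p(j)|\ge R^{-C}$. By (14), property 3 and Lemma 1,
$$|t_j(p)-t_j(-p)|\ge R^{-C}e^{-U(T)}.$$
On $(j-\frac12,j+\frac12)$, the distribution $z^{(m+1)}$ consists of the masses $a_j(p)$ at $t_j(p)$ and $-a_j(-p)$ at $t_j(-p)$. Test it against $(t-t_j(-p))\chi(t-j)$, where $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. This gives
$$|a_j(p)|\,|t_j(p)-t_j(-p)|\le C\sup_{[0,T]}|z|.$$
Hence $\sup_{[0,T]}|z|\ge R^{-C}e^{-I_\rho(T)}$. Every predictor makes at least half this error on one of the two signals. ∎

### 5.5. Proof of Theorem 1(ii)

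Here the constants may depend on $T$. It suffices to treat $\mathcal B$, since $\mathcal B\subset\mathcal S$. Let $\eta$ be the worst error of $\mu$; we may assume that $\eta\le1$. Varying the noise shows that $\varepsilon\|\mu\|\le1$. Put
$$\Psi(\omega)=\int e^{i\omega(T-t)}\,d\mu(t).$$

For $\omega_1\in[\Omega,\pi D]$, the class $\mathcal B$ contains all translates of the periodic mean-zero spline with $x^{(m)}=\operatorname{sign}\sin\omega_1t$. Its Fourier coefficient of odd order $n$ has modulus $2/(\pi|n|^{m+1}\omega_1^m)$. Taking Fourier coefficients of the prediction error with respect to the translation gives $|\Psi(n\omega_1)-1|\le C\eta|n|^{m+1}$.

Since $\Omega<\pi D$, the intervals $[n\Omega,n\pi D]$ with odd $n>0$ cover a ray $[\omega_0,\infty)$. Therefore
$$|\Psi(\omega)-1|\le C\eta|\omega|^{m+1}\qquad(\omega\in\mathbb R,\ |\omega|\ge\omega_0).\tag{17}$$

We claim that $|\Psi|\le e^{CR}$ on $[-\omega_0,\omega_0]$. We already have $|\Psi|\le1/\varepsilon$. If $L<\infty$, consider
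$$\Psi_1(\omega)=\Psi(\omega)\Big(\frac{\sin(\omega/\omega_0)}\omega\Big)^{m+1}.$$
This function is entire of type at most $\beta=L+C$, and it is bounded on $\mathbb R$. By (17), it is at most $C$ on the real rays $|\omega|\ge\omega_0$. In the plane slit along these rays, $\operatorname{Re}\sqrt{\omega_0^2-\omega^2}\ge|\operatorname{Im}\omega|$. So the subharmonic function $\log|\Psi_1|-\beta\operatorname{Re}\sqrt{\omega_0^2-\omega^2}$ is bounded above there, and by the maximum principle it is at most $C$. Hence $|\Psi|\le e^{C(1+L)}$ on $[-\omega_0,\omega_0]$, which proves the claim.

The function $e^{-i\omega T}\Psi(\omega)/(\omega+i)^{m+1}$ is bounded and analytic in the upper half-plane, and it is at most $e^{CR}$ on $\mathbb R$. Consequently,
$$|\Psi(iv)|\le e^{CR}(1+v)^{m+1}e^{-Tv}\le\tfrac12$$
for $v=C_3R$, where $C_3$ is a large constant.

The harmonic measure $\varkappa$ of $[-\omega_0,\omega_0]$ at this point $iv$ is at most $\min(\frac12,C/R)$. Apply the two constants theorem to $(\Psi-1)/(\omega+i)^{m+1}$, using (17). It gives
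$$\tfrac12(1+v)^{-m-1}\le(C\eta)^{1-\varkappa}e^{CR\varkappa}.$$
Since $R\varkappa$ and $\varkappa\log R$ are bounded, $\eta\ge R^{-m-1}/C$. ∎
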